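# Generalized Cross-Validation for Smoothing Splines without a Finite Error Variance

Claude

*Autonomous unpublished manuscript*

## When the Estimated Degree of Smoothing Is Asymptotically Correct, and When It Is Not

**Summary.** Craven and Wahba showed that the expected generalized cross-validation (GCV) function of a smoothing spline has a minimizer whose expected error is asymptotically the least possible. We study the GCV estimate $\hat\lambda$ itself and do not assume that the errors have a variance.

The errors are independent, identically distributed and nondegenerate, with mean zero. The mesh is generated by a positive continuous density. The unknown function lies in $W_2^{(m)}$ and is not a polynomial of degree less than $m$. Let $R(\lambda)$ be the realized average square error. We prove that $R(\hat\lambda)/\min_\lambda R(\lambda)\to1$ in probability if the mesh is equally spaced, or if the error law is in the domain of attraction of the normal law. When the errors have a moment of some order greater than one, or are symmetric, these are the only cases in which the conclusion holds for all such functions.

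Outside the domain of attraction, and on sufficiently uneven meshes, the GCV spline is not even consistent. Ordinary cross-validation is asymptotically optimal in all these cases. For equal spacing we also give a finite-sample bound which assumes only that the errors are exchangeable.

## 1. Introduction

Suppose that

$$y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $g$ belongs to the Sobolev space $W_2^{(m)}$ on $[0,1]$ and $m\ge1$ is fixed. As in Craven and Wahba [4], the mesh is defined by

$$\int_0^{t_i}w(t)\,dt=i/n, \tag{1.2}$$

with $w$ a continuous, strictly positive probability density. Put $J(f)=\int_0^1(f^{(m)})^2$. The smoothing spline minimizes $n^{-1}\sum(f(t_i)-y_i)^2+\lambda J(f)$, and its values on the mesh form a vector $A(\lambda)y$. We identify a function with its vector of mesh values when a matrix acts on it, and write $|\cdot|$ for the Euclidean norm. The error and the GCV function are

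$$R(\lambda)=\frac1n|A(\lambda)y-g|^2,\qquad V(\lambda)=\frac{n^{-1}|(I-A(\lambda))y|^2}{[\,n^{-1}\operatorname{Tr}(I-A(\lambda))\,]^2}. \tag{1.3}$$

Both extend continuously to $[0,\infty]$. Let $\hat\lambda$ be any measurable minimizer of $V$ over this whole interval. Its inefficiency is

$$I_n=R(\hat\lambda)\Big/\min_{0\le\lambda\le\infty}R(\lambda), \tag{1.4}$$

taken to be $\infty$ if the denominator vanishes.

The main theorem of [4] says that $ER(\tilde\lambda)/\min ER\to1$ for a sequence of minimizers $\tilde\lambda$ of $EV$, when the errors are uncorrelated with a common finite variance. Speckman [15] and Li [11] passed from $\tilde\lambda$ to $\hat\lambda$ for Gaussian errors, and Li proved that $I_n\to1$ in probability. Li [12] treated discrete families of smoothers under an eighth moment condition. Andrews [1] allowed unequal variances, and found that ordinary cross-validation then remains optimal while GCV in general does not.

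Finer results are known under strong tail assumptions. They include oracle inequalities for Mallows' criterion and for aggregation (Kneip [9], Cao and Golubev [3], Bellec and Yang [2]), and second-order analyses (Härdle, Hall and Marron [6], Kou [10]). Jahn and Kirilin [8] obtain error bounds for GCV with spectral cut-off under a second moment alone.

Every optimality theorem for GCV that we know of requires at least a finite variance. Without one, $ER$ and $EV$ are infinite. The ratio (1.4) still makes sense, however, and we determine when it tends to one. Let $\pi_{m-1}$ denote the polynomials of degree less than $m$. Our standing hypothesis is

**(H)** The $\varepsilon_i$ are independent copies of a nonconstant random variable $\varepsilon$ with $E|\varepsilon|<\infty$ and $E\varepsilon=0$, and $g\in W_2^{(m)}\setminus\pi_{m-1}$.

Recall from [5] that $\varepsilon$ is in the domain of attraction of the normal law if and only if

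$$\lim_{x\to\infty}\frac{x^2P(|\varepsilon|>x)}{E[\varepsilon^2;|\varepsilon|\le x]}=0. \tag{1.5}$$

This holds whenever the variance is finite. It fails, for example, for Student's law with between one and two degrees of freedom.

**Theorem 4.2.** *Assume (H). If $w\equiv1$, or if (1.5) holds, then $I_n\to1$ in probability.*

Thus on an equally spaced mesh the existence of the mean is enough. The next result is a converse.

**Theorem 5.1.** *Assume (H). Suppose that $w\not\equiv1$ and that (1.5) fails. Suppose also that $\varepsilon$ is symmetric, or that $E|\varepsilon|^p<\infty$ for some $p>1$. If $g\in W_2^{(2m)}$ and $g^{(k)}(0)=g^{(k)}(1)=0$ for $m\le k<2m$, then $I_n$ does not tend to one in probability.*

For errors which are symmetric or have a moment of order $p>1$, the two theorems give a complete answer: *GCV is asymptotically optimal for every $g\in W_2^{(m)}\setminus\pi_{m-1}$ if and only if the mesh is equally spaced or (1.5) holds.*

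The failure can be severe. Put

$$\alpha=\frac1{2m},\qquad \omega(t)=w(t)^{\alpha-1}\Big/\int_0^1w^\alpha. \tag{1.6}$$

**Theorem 5.2.** *Assume (H). Suppose that (1.5) fails and that $\max\omega>4m/(2m+1)$. Then $\min_\lambda R(\lambda)\to0$ in probability, but there is $c>0$ such that $\limsup_nP(R(\hat\lambda)>K)\ge c$ for every constant $K$.*

For cubic splines the condition on $\omega$ holds as soon as $\min w\le1/2$. The trouble comes from the weights by which GCV differs from ordinary, leave-one-out, cross-validation.

**Theorem 4.3.** *Assume (H), and let $\hat\lambda_0$ minimize the ordinary cross-validation function over $[0,\infty]$. Then $R(\hat\lambda_0)/\min_\lambda R(\lambda)\to1$ in probability, for every $w$.*

The idea behind these results is as follows. We condition on the order statistics of the errors, as in the theory of permutation tests (Hoeffding [7]). The errors then become a random permutation of a fixed vector. Linear forms and off-diagonal quadratic forms in such a permutation have second moments governed by the sample variance alone. Heavy tails therefore act only through the diagonals of the quadratic forms in $R$ and $V$.

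On an equally spaced mesh these diagonals are nearly constant, by the comparison with circulant matrices that goes back to [4]. On other meshes they follow the profile $\omega$, as in Silverman [14]. A single large error then acts like the unequal variances in [1]. Under (1.5) no single error is large enough to do so.

Sect. 2 collects facts about $A(\lambda)$, and Sect. 3 carries out the permutation analysis. Sect. 4 proves the positive results, beginning with the finite-sample bound, Theorem 4.1. Sect. 5 proves the negative ones. The proofs of the lemmas of Sect. 2, and of one lemma on tails, are in the Appendix.

## 2. The Smoothing Matrix and Its Diagonal

In this section and the next, $n$ is large and $c,C$ are positive constants depending only on $m$ and $w$. We write $a\asymp b$ for $cb\le a\le Cb$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A prime denotes differentiation with respect to $u=\log\lambda$. Put

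$$d=\lambda^{-\alpha},\qquad D=\min\{n,\max(1,d)\},\qquad \kappa=\min(1,\lambda^{-1},\lambda n^{2m}),\qquad \mu=n^{-1}\operatorname{Tr}A .$$

The matrix $A$ is symmetric. Its eigenvectors do not depend on $\lambda$, and its eigenvalues are $a_j=1/(1+\lambda\gamma_j)$. Here $\gamma_1=\dots=\gamma_m=0$, corresponding to $\pi_{m-1}$. Since the mesh spacings lie between $c/n$ and $C/n$, the eigenvalue estimates of Utreras [16, 17] give

$$cj^{2m}\le\gamma_j\le Cj^{2m},\qquad m<j\le n. \tag{2.1}$$

We have $A'=-A(I-A)$, and for every vector $z$,

$$z^T(I-A)z=\min_f\Big\{\sum_i(f(t_i)-z_i)^2+n\lambda J(f)\Big\}. \tag{2.2}$$

Write $\|f\|_n^2=n^{-1}\sum f(t_i)^2$ and $\|f\|_w^2=\int f^2w$. Each mesh interval has $w$-mass $1/n$, so $|\|f\|_n^2-\|f\|_w^2|\le(2/n)\int|ff^{(1)}|$. The Sobolev interpolation inequality then gives, for $d\ge1$,

$$\big|\|f\|_n^2-\|f\|_w^2\big|\le C\frac dn\big(\|f\|_w^2+\lambda J(f)\big),\qquad \sup f^2\le Cd\big(\|f\|_w^2+\lambda J(f)\big). \tag{2.3}$$

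Define

$$M=\frac{I-A}{1-\mu},\qquad N=\operatorname{diag}(1/M_{ii})\,M .$$

Then $nV=|My|^2$. By formula (3.1) of [4], the ordinary cross-validation function $V_0$ satisfies $nV_0=|Ny|^2$.

**Lemma 2.1.** (a) *We have $\operatorname{Tr}A\asymp\operatorname{Tr}A^2\asymp\|M-I\|_F^2\asymp D$, $\ 1-\mu\asymp\min(1,\lambda n^{2m})$, and $\|M\|\le C$.*

(b) *We have $M'=M(A-\bar aI)$, where $\bar a=\sum a_j(1-a_j)/\sum(1-a_j)$. If $c\le\gamma\le Cn^{2m}$ and $a=1/(1+\lambda\gamma)$, then*

$$a(1-a)+|a-\bar a|\le C\kappa,\qquad 1-a\le C(1-\mu).$$

*Moreover $\|A'\|_F+\|M'\|_F\le C\kappa D^{1/2}$.*

**Lemma 2.2.** (a) *For all $i$ and $\lambda$, $A_{ii}\le CD/n$ and $M_{ii}\asymp1$.*

(b) *If $K\ge1$ and $d\ge n/K$, then $\sum_{i\ne k}N_{ik}^2\ge cK^{-2m}$ for every $k$.*

The next lemma is a version of Silverman's approximation [14] which needs only continuity of $w$. Write $\omega_i=\omega(t_i)$ and

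$$c_0=\frac1\pi\int_0^\infty\frac{ds}{1+s^{2m}}\int_0^1w^\alpha .$$

**Lemma 2.3.** *If $K_n\to\infty$, then*

$$\frac1n\sum_i\ \sup_{K_n\le d\le n/K_n}\left\{\Big|\frac{nA_{ii}}d-c_0\omega_i\Big|+\Big|\frac{n(A^2)_{ii}}d-(1-\alpha)c_0\omega_i\Big|\right\}\to0 .$$

Since $n^{-1}\sum\omega_i\to\int\omega w=1$, it follows that, uniformly in the same range,

$$\operatorname{Tr}A=(c_0+o(1))d,\qquad \operatorname{Tr}A^2=((1-\alpha)c_0+o(1))d. \tag{2.4}$$

**Lemma 2.4.** *Let $w\equiv1$, and let $B$ be $A^2$ or $M^2-I$. Then for all $\lambda$,*

$$\min_\beta\sum_i|B_{ii}-\beta|\le C,\qquad \min_\beta\sum_i|B'_{ii}-\beta|\le C\kappa .$$

## 3. The Cross-Validation Functions under Random Permutation of the Errors

In this section the errors need only be exchangeable. Let $\bar\varepsilon$ be their average, and put

$$\tau^2=\frac1n\sum(\varepsilon_i-\bar\varepsilon)^2,\qquad e_i=\frac{\varepsilon_i-\bar\varepsilon}\tau,\qquad h=\frac g\tau,\qquad q=\frac1{n^2}\sum e_i^4 .$$

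We assume $\tau>0$ and condition on the order statistics of the errors. Then $\bar\varepsilon,\tau,h,q$ are fixed, and $e$ is a uniformly random permutation of a vector with $\sum e_i=0$ and $\sum e_i^2=n$. All expectations and probabilities in this section are conditional. Define

$$b=|(I-A)h|^2,\qquad v=\operatorname{Tr}A^2,\qquad \rho=b+v,\qquad \rho_*=\min_\lambda\rho(\lambda)\ \ (\ge1).$$

The symmetric matrix $A$ reproduces constants, so

$$\frac{nR}{\tau^2}=\frac{n\bar\varepsilon^2}{\tau^2}+L,\qquad L=|Ae-(I-A)h|^2. \tag{3.1}$$

In particular $I_n\le L(\hat\lambda)/\min L$. Both $M$ and $N$ annihilate constants. Hence minimizing $V$ or $V_0$ amounts to minimizing $U_H=|H(h+e)|^2-n$, with $H=M$ or $H=N$ respectively. Expanding the squares,

$$L=b+\sum_i(A^2)_{ii}e_i^2+X_L,\qquad U_H=|Hh|^2+\sum_i(H^TH-I)_{ii}e_i^2+X_H, \tag{3.2}$$

where

$$X_L=-2e^TA(I-A)h+\sum_{i\ne j}(A^2)_{ij}e_ie_j,\qquad X_H=2e^TH^THh+\sum_{i\ne j}(H^TH-I)_{ij}e_ie_j .$$

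Note that $|Hh|^2\ge b$. For a matrix $B$, put $Y_B=\sum_iB_{ii}(e_i^2-1)$.

**Lemma 3.1.** *For every vector $z$ and symmetric matrix $B$,*

$$E(z^Te)^2\le2|z|^2,\qquad E\Big(\sum_{i\ne j}B_{ij}e_ie_j\Big)^2\le C\|B\|_F^2,$$

$$E|Y_B|\le2\min_\beta\sum_i|B_{ii}-\beta|,\qquad EY_B^2\le2qn\sum_iB_{ii}^2 .$$

*Proof.* The covariance matrix of $e$ has norm $n/(n-1)$, which gives the first bound. The same argument applied to $(e_i^2-1)_i$, whose entries have sum zero and variance at most $qn$, gives the fourth. The third follows from $\sum(e_i^2-1)=0$ and $E|e_i^2-1|\le2$.

For the second, write $(n)_k=n(n-1)\cdots(n-k+1)$. From $\sum e_i=0$ and $\sum e_i^2=n$ we find

$$Ee_1^2e_2^2=\frac{n^2(1-q)}{(n)_2},\qquad Ee_1^2e_2e_3=\frac{n^2(2q-1)}{(n)_3},\qquad Ee_1e_2e_3e_4=\frac{3n^2(1-2q)}{(n)_4}.$$

As $0\le q\le1$, these are $O(1)$, $O(n^{-1})$ and $O(n^{-2})$. In the expansion of the square, their coefficients have total absolute value at most $2\|B\|_F^2$, $4n\|B\|_F^2$ and $n^2\|B\|_F^2$, by the Cauchy–Schwarz inequality. ∎

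To obtain bounds uniform in $\lambda$, let $k_n=\lceil\log_2n\rceil$ and divide $[0,\infty]$ into the cells

$$\mathcal C_0=\{d\le1\},\qquad \mathcal C_k=\{2^{k-1}\le d\le2^k\}\ \ (0<k<k_n),\qquad \mathcal C_{k_n}=\{d\ge2^{k_n-1}\}.$$

On $\mathcal C_k$ we have $D\asymp2^k$ and $\int_{\mathcal C_k}\kappa\,du\le C$. For a continuously differentiable process $W$ and an interior point $u_k$ of the cell,

$$\sup_{\mathcal C_k}|W|\le|W(u_k)|+\int_{\mathcal C_k}|W'|\,du. \tag{3.3}$$

Also $\rho\ge c\max(\rho_*,2^k)$ on $\mathcal C_k$, and

$$\sum_{k\ge0}\frac1{\max(\rho_*,2^k)}\le C\delta_*,\qquad\text{where }\ \delta_*=\frac{\log(2+\rho_*)}{\rho_*}. \tag{3.4}$$

**Lemma 3.2.** *There are random variables $Z_k$ with $EZ_k^2\le C$ such that, on $\mathcal C_k$ and for $H=M,N$,*

$$|X_L|\le Z_k\rho^{1/2},\qquad |X_H|\le Z_k(|Hh|^2+D)^{1/2}.$$

*Consequently*

$$E\sup_\lambda\Big(\frac{X_L}\rho\Big)^2+E\sup_\lambda\Big(\frac{X_H}{|Hh|^2+D}\Big)^2\le C\delta_*. \tag{3.5}$$

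*Proof.* Write $H=\Lambda M$, where $\Lambda$ is $I$ or $\operatorname{diag}(1/M_{ii})$. By Lemmas 2.1 and 2.2, the diagonal entries of $\Lambda$ are $\asymp1$, and

$$\|\Lambda'\|\le C\kappa,\qquad \|\Lambda-I\|_F\le C\|M-I\|_F,\qquad \|\Lambda'\|_F\le C\|M'\|_F .$$

Hence $B=A^2$ and $B=H^TH-I$ satisfy $\|B\|_F\le CD^{1/2}$ and $\|B'\|_F\le C\kappa D^{1/2}$. By Lemma 3.1, (3.3) and Minkowski's inequality, the supremum over $\mathcal C_k$ of each off-diagonal form has $L^2$ norm at most $C2^{k/2}$.

The eigenvalues of $M$ satisfy $|M_j'|\le C\kappa M_j$. So $|Mh|$, which is comparable to $|Hh|$, varies by at most a constant factor on each cell. The vectors $z=AMh$ and $z=H^THh=M\Lambda^2Mh$ satisfy $|z|\le C|Mh|$ and $|z'|\le C\kappa|Mh|$. Therefore $\sup_{\mathcal C_k}|e^Tz|$ has $L^2$ norm at most $C\inf_{\mathcal C_k}|Mh|$.

Since $A(I-A)h=(1-\mu)AMh$ and $(1-\mu)|Mh|=b^{1/2}$, the first assertion follows. Summing over the cells and using (3.4) gives (3.5). ∎

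It remains to understand the diagonal sums in (3.2). Define

$$T=\frac1n\sum_i\omega_ie_i^2,\qquad T^*=\frac{2-(1+\alpha)T}{1-\alpha}. \tag{3.6}$$

Thus $0<\min\omega\le T\le\max\omega$, and $T^*=T$ only when $T=1$.

**Lemma 3.3.** *Suppose that $\rho_*\to\infty$ and $K_n\to\infty$. Then, uniformly over $d\le n/K_n$,*

$$L=b+Tv+o_P(\rho),\qquad U_N=b+Tv+o_P(\rho),\qquad U_M=b+T^*v+o_P(\rho).$$

*Proof.* In this range $D/n\to0$ uniformly. Lemma 2.2(a) and $(A^2)_{ii}\le A_{ii}$ give $|Hh|^2=b(1+O(D/n))$ and

$$(M^2-I)_{ii}=(A^2)_{ii}-2A_{ii}+2\mu+O(D^2/n^2),$$

$$(N^TN-I)_{ii}=\sum_{j\ne i}\frac{A_{ji}^2}{(1-A_{jj})^2}=(A^2)_{ii}+O(D^2/n^2).$$

By (3.5), $X_L$ and $X_H$ are uniformly $o_P(\rho)$.

Where $d\le\rho_*^{1/2}$, the diagonal sums in (3.2) and $v$ are all $O(D)=o(\rho_*)$, so the assertions hold there. On the rest of the range apply Lemma 2.3, with $\min(K_n,\rho_*^{1/2})$ in place of $K_n$. Since $Ee_i^2=1$, it gives, uniformly,

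$$\sum_iA_{ii}e_i^2=c_0d\,(T+o_P(1)),\qquad \sum_i(A^2)_{ii}e_i^2=(1-\alpha)c_0d\,(T+o_P(1)).$$

The assertions now follow from (2.4) and the identity $(1-\alpha)T-2T+2=(1-\alpha)T^*$. ∎

## 4. Optimal Properties of the Cross-Validation Estimates

We first work conditionally, as in Sect. 3. Since $\operatorname{Tr}M=n$, we have $\operatorname{Tr}(M^2-I)=\|M-I\|_F^2$. Put

$$Q=|Mh|^2+\|M-I\|_F^2=\frac{\rho-n\mu^2}{(1-\mu)^2}.$$

By Lemma 2.1,

$$Q\asymp|Mh|^2+D\ge c\rho,\qquad\text{and}\qquad |Q/\rho-1|\le CD/n\ \text{ when }\mu\le\tfrac12. \tag{4.1}$$

By (3.2),

$$L-\rho=Y_{A^2}+X_L,\qquad U_M-Q=Y_{M^2-I}+X_M. \tag{4.2}$$

Let $\Xi=\sup_\lambda|L/\rho-1|+\sup_\lambda|U_M/Q-1|$. The next lemma is the usual comparison step, as in [4, 11].

**Lemma 4.1.** $\min(1,I_n-1)\le C(\Xi+\rho_*/n)$.

*Proof.* We may assume that $\Xi$ and $\rho_*/n$ are smaller than a suitable constant. Let $\lambda_*$ minimize $\rho$. Then $D(\lambda_*)\le C\rho_*$, so $Q(\lambda_*)\le(1+C\rho_*/n)\rho_*$ by (4.1). Since $\hat\lambda$ minimizes $U_M$,

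$$Q(\hat\lambda)\le(1+C\Xi)Q(\lambda_*).$$

Hence also $D(\hat\lambda)\le C\rho_*$, and (4.1) gives $\rho(\hat\lambda)\le(1+C\Xi+C\rho_*/n)\rho_*$. Finally, $L(\hat\lambda)\le(1+\Xi)\rho(\hat\lambda)$ and $\min L\ge(1-\Xi)\rho_*$. ∎

**Theorem 4.1.** *Let $t_i=i/n$ and $n>m$. Let $g$ be any function, and let the errors be exchangeable. On the event $\tau>0$,*

$$E\big[\min(1,I_n-1)\,\big|\,\text{order statistics of the errors}\big]\le C\left\{\Big(\frac{\log(2+\rho_*)}{\rho_*}\Big)^{1/2}+\frac{\rho_*}n\right\},$$

*where $\rho_*=\min_\lambda\{\tau^{-2}|(I-A)g|^2+\operatorname{Tr}A^2\}$ and $C$ depends only on $m$.*

*Proof.* For bounded $n$ the assertion is trivial, because $\rho_*\ge1$. Otherwise let $B$ be $A^2$ or $M^2-I$. Lemmas 2.4 and 3.1, with (3.3), give $E\sup_{\mathcal C_k}|Y_B|\le C$. By (3.4), $E\sup_\lambda|Y_B|/\rho\le C\delta_*$. Together with (3.5), (4.1) and (4.2), this gives $E\Xi\le C\delta_*^{1/2}$. Apply Lemma 4.1. ∎

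From now on we assume (H), and constants may depend on $g$ and on the law of $\varepsilon$. We may take the errors from one infinite sequence. Almost surely,

$$\bar\varepsilon\to0,\qquad \liminf\tau^2>0,\qquad \frac{\tau^2}n\le\frac{\max_{i\le n}|\varepsilon_i|}n\cdot\frac{\sum_{i\le n}|\varepsilon_i|}n\to0 .$$

So $x=n/\tau^2$ tends to infinity and is eventually at most $Cn$.

By (2.2), $|(I-A)g|^2\le n\lambda J(g)$. By (2.1), $1-a_j\ge c\min(1,\lambda)$ for $j>m$. Also the $\|\cdot\|_n$-distance from $g$ to $\pi_{m-1}$ has a positive limit. Therefore, for large $n$,

$$cx\min(1,\lambda)^2\le b\le Cx\lambda,\qquad cx^{1/(4m+1)}\le\rho_*\le Cx^{1/(2m+1)}\le Cn^{1/3}. \tag{4.3}$$

In particular $\rho_*\to\infty$ and $\rho_*/n\to0$ almost surely. The results of Sect. 3 thus apply along almost every sequence of order statistics, with $K_n$ allowed to depend on them. By bounded convergence, conditional convergence in probability implies unconditional convergence in probability.

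**Theorem 4.2.** *Assume (H). If $w\equiv1$, or if (1.5) holds, then $I_n\to1$ in probability.*

*Proof.* For $w\equiv1$, combine Theorem 4.1 with (4.3).

Now assume (1.5). By O'Brien's theorem [13], this condition is equivalent to $\max_{i\le n}\varepsilon_i^2/\sum_{i\le n}\varepsilon_i^2\to0$ in probability. We have $n\tau^2/\sum\varepsilon_i^2\to1$ and $|\varepsilon_i-\bar\varepsilon|\le2\max_j|\varepsilon_j|$. Hence $q\le\max e_i^2/n\to0$ in probability. By passing to subsequences we may assume that $q\to0$ almost surely. We condition on the order statistics and take $K_n=q^{-1/5}$.

The conditional mean of $T$ tends to one, and its variance is at most $Cq$ by Lemma 3.1. So $T$ and $T^*$ tend to one in probability. By Lemma 3.3 and (4.1), $L/\rho$ and $U_M/Q$ tend to one in probability, uniformly over $d\le n/K_n$.

The range $d\ge n/K_n$ meets at most $CK_n$ cells, and on it $\rho\ge cn/K_n$. For $B=A^2$ and $B=M^2-I$ we have $\|B\|\le C$ and $\|B'\|\le C\kappa$. The last bound of Lemma 3.1, with (3.3), gives $E\sup_{\mathcal C_k}|Y_B|\le Cq^{1/2}n$. Hence

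$$E\sup_{d\ge n/K_n}|Y_B|/\rho\le CK_n^2q^{1/2}\to0 .$$

By (3.5), (4.1) and (4.2), $\Xi\to0$ in probability. Lemma 4.1 completes the proof. ∎

We shall need the fact that nearly interpolating splines are poor, whatever the law of the errors.

**Lemma 4.2.** *Assume (H). If $K_n\to\infty$ and $K_n\le\log^2n$, then $\inf_{d\ge n/K_n}L\ge cn/K_n$ with probability tending to one.*

*Proof.* Let $\lambda_1$ correspond to $d=n/K_n$. By (4.3), $b(\lambda_1)\to0$. By Lemma 3.3, $L(\lambda_1)\ge cn/K_n$ with probability tending to one. As $\lambda$ decreases, $|Ae|$ increases and $b$ decreases. So for $\lambda\le\lambda_1$,

$$L(\lambda)^{1/2}\ge|A(\lambda_1)e|-b(\lambda_1)^{1/2}\ge L(\lambda_1)^{1/2}-2b(\lambda_1)^{1/2}.\qquad∎$$

**Theorem 4.3.** *Assume (H), and let $\hat\lambda_0$ minimize $V_0$ over $[0,\infty]$. Then $R(\hat\lambda_0)/\min_\lambda R(\lambda)\to1$ in probability, for every $w$.*

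*Proof.* Take $K_n=\log n$. Since $T\ge\min\omega>0$, Lemma 3.3 shows that $U_N/L\to1$ in probability, uniformly over $d\le n/K_n$. This range contains the minimizer of $\rho$, at which $L$ and $U_N$ are $O_P(n^{1/3})$. By Lemma 4.2, the minimum of $L$ is attained in this range with probability tending to one.

For $d\ge n/K_n$, Lemmas 2.2(b) and 3.2 give

$$U_N\ge|Nh|^2+cnK_n^{-2m}-Z(|Nh|+n^{1/2})\ge cnK_n^{-2m}-Z^2/4-Zn^{1/2},$$

where $Z=\max_kZ_k=O_P(\log^{1/2}n)$. So $\hat\lambda_0$ also lies in the range $d\le n/K_n$ with probability tending to one. Thus $L(\hat\lambda_0)/\min L\to1$ in probability, and (3.1) gives the result. ∎

## 5. Failure of Generalized Cross-Validation on Unequally Spaced Meshes

By Lemma 3.3, the error weights the term $v$ by $T$, whereas GCV weights it by $T^*$. When (1.5) fails, one observation can dominate the sum of squares and keep $T$ away from one.

**Lemma 5.1.** *Assume (H), and suppose that (1.5) fails. Let $t\in[0,1]$ and $\delta>0$. Along some sequence of sample sizes there are events, of probability at least $c>0$, on which $|T-\omega(t)|\le\delta$. If $\varepsilon$ is symmetric, or $E|\varepsilon|^p<\infty$ for some $p>1$, the events can be chosen so that also $n\bar\varepsilon^2/\tau^2\le8$.*

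**Theorem 5.1.** *Assume (H). Suppose that $w\not\equiv1$ and that (1.5) fails. Suppose also that $\varepsilon$ is symmetric, or that $E|\varepsilon|^p<\infty$ for some $p>1$. If $g\in W_2^{(2m)}$ and $g^{(k)}(0)=g^{(k)}(1)=0$ for $m\le k<2m$, then $I_n$ does not tend to one in probability.*

*Proof.* We first compute the bias. Put $G=(-1)^mg^{(2m)}$ and $c_1=\int G^2/w$. Denote by $J(\cdot,\cdot)$ and $(\cdot,\cdot)_n$ the bilinear forms belonging to $J$ and $\|\cdot\|_n^2$. Integration by parts gives $J(g,f)=\int Gf$ for all $f\in W_2^{(m)}$. In particular $c_1>0$, since $J(g)>0$.

Let $\lambda\psi$ be the difference between $g$ and the spline fitted to its exact values. The normal equations read

$$(\psi,f)_n+\lambda J(\psi,f)=\int Gf .$$

Suppose that $\lambda\to0$ and $d/n\to0$. Taking $f=\psi$ and using (2.3) gives $\|\psi\|_n^2+\lambda J(\psi)\le c_1+o(1)$. For fixed $f$ it follows that $(\psi,f)_n\to\int Gf$, and so $\liminf\|\psi\|_n^2\ge(\int Gf)^2/\|f\|_w^2$. The supremum of the right side over $f$ is $c_1$. Thus

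$$b=(c_1+o(1))\,x\lambda^2\qquad\text{as }\lambda\to0,\ d/n\to0. \tag{5.1}$$

The function $\omega$ is not constant and $\int\omega w=1$, so $\omega(t)<1$ for some $t$. We work on events given by Lemma 5.1 on which $T\le1-\delta$ for some $\delta>0$, and $n\bar\varepsilon^2/\tau^2\le8$. On them $1\le T^*\le C$ and $T^*/T\ge1/(1-\delta)$.

For $s>0$ let

$$F_s(\lambda)=c_1x\lambda^2+s(1-\alpha)c_0\lambda^{-\alpha},$$

and let $\lambda_s$ be its minimizer. For $s=T$ and $s=T^*$ we have $\lambda_s\asymp x^{-2m/(4m+1)}$ and $F_s(\lambda_s)\asymp x^{1/(4m+1)}$. By (2.4), (5.1) and Lemma 3.3, uniformly for $\lambda$ of this order,

$$L=(1+o_P(1))F_T,\qquad U_M=(1+o_P(1))F_{T^*}. \tag{5.2}$$

By (3.1), $I_n\ge L(\hat\lambda)/(8+L(\lambda_T))$. We distinguish two cases, each time discarding an event whose probability tends to zero.

If $d(\hat\lambda)\ge n/\log n$, Lemma 4.2 gives $I_n\ge cn^{2/3}/\log n$.

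If $d(\hat\lambda)<n/\log n$, then Lemma 3.3 and $T^*\ge1$ give

$$\rho(\hat\lambda)\le2U_M(\hat\lambda)\le2U_M(\lambda_{T^*})\le Cx^{1/(4m+1)}.$$

By the lower bound on $b$ in (4.3), and by $v\asymp D$, this forces $\hat\lambda\asymp x^{-2m/(4m+1)}$. So (5.2) applies, and $\hat\lambda/\lambda_{T^*}\to1$ in probability. Since $\lambda_{T^*}/\lambda_T=(T^*/T)^{2m/(4m+1)}$, evaluating $F_T$ yields

$$I_n\ge\Psi(T^*/T)-o_P(1),\qquad \Psi(z)=\frac{z^{4m/(4m+1)}+4m\,z^{-1/(4m+1)}}{4m+1}. \tag{5.3}$$

The function $\Psi$ is strictly increasing on $[1,\infty)$, with $\Psi(1)=1$. In both cases $I_n$ is therefore bounded away from one, on events whose probabilities do not tend to zero. ∎

**Theorem 5.2.** *Assume (H). Suppose that (1.5) fails and that $\max\omega>4m/(2m+1)$. Then $\min_\lambda R(\lambda)\to0$ in probability, but there is $c>0$ such that $\limsup_nP(R(\hat\lambda)>K)\ge c$ for every constant $K$.*

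*Proof.* By (3.1), Lemma 3.3 and (4.3), $\min R\le\bar\varepsilon^2+O_P(\rho_*/x)\to0$ in probability.

We have $T^*<0$ exactly when $T>2/(1+\alpha)=4m/(2m+1)$. So Lemma 5.1 provides events of probability at least $c$ on which $T^*\le-\delta$, for some $\delta>0$. The variance of $\varepsilon$ is infinite, so $\tau\to\infty$ almost surely. Take $K_n=\min(\log n,\tau^{1/2})$.

At $d=n/K_n$ we have $b\to0$ by (4.3). On our events, apart from a set whose probability tends to zero, Lemma 3.3 gives

$$U_M\le-cn/K_n\quad\text{at }d=n/K_n,\qquad U_M\ge-Cv\ge-Cn/K_n^2\quad\text{for all }d\le n/K_n^2 .$$

Hence $d(\hat\lambda)>n/K_n^2$. By Lemma 4.2, applied with $K_n^2$,

$$R(\hat\lambda)\ge\tau^2L(\hat\lambda)/n\ge c\tau^2/K_n^2\ge c\tau\to\infty.\qquad∎$$

## 6. Conclusions

For independent, identically distributed errors with mean zero, and $g\in W_2^{(m)}\setminus\pi_{m-1}$, GCV needs no error variance on an equally spaced mesh. On the other regular meshes it needs the errors to be attracted to the normal law, at least when they are symmetric or have a moment of order greater than one. That proviso is used only to keep the term $\bar\varepsilon^2$, which does not depend on $\lambda$, from dominating $R$. Ordinary cross-validation is asymptotically optimal under (H) on every regular mesh.

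The results concern convergence in probability and the choice of $\lambda$ within the family of smoothing splines. They use independence or exchangeability, where [4] needed only uncorrelated errors for its statement about expectations.

## Appendix

**Proof of Lemma 2.1.** (a) For $j>m$, (2.1) gives $a_j\asymp\min(1,(d/j)^{2m})$ and $1-a_j\asymp\min(1,\lambda j^{2m})$. Summation gives the estimates for the traces and for $1-\mu$. It follows that

$$M_j\le C,\qquad M_j\le C\big(j/\min(d,n)\big)^{2m}.$$

Also $M_1=0$. So at least $cD$ eigenvalues of $M$ are at most $1/2$, and $\|M-I\|_F^2\ge cD$. The reverse bound follows from $\|M\|\le C$ when $d\ge n$. When $d\le n$ it follows from $M-I=(\mu I-A)/(1-\mu)$.

(b) The formula for $M'$ follows from $(1-\mu)'=\bar a(1-\mu)$. For the stated $\gamma$ we have $a\le C/\lambda$ and $1-a\le C\lambda n^{2m}$. The number $\bar a$ is a weighted mean of the $a_j$ with $j>m$, so it obeys the same bounds. This proves the two scalar inequalities, and also the Frobenius bounds when $d\ge n$.

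When $d\le n$ we have $1-\mu\ge c$, and so $n\bar a^2\le C\sum_{j>m}a_j^2$. Hence

$$\|A'\|_F^2+\|M'\|_F^2\le C\sum_{j>m}a_j^2\le C\kappa^2D.\qquad∎$$

**Proof of Lemma 2.2.** (a) The spline fitted to $n$ times the $i$th unit vector represents evaluation at $t_i$ in the inner product belonging to $\|f\|_n^2+\lambda J(f)$. Thus

$$nA_{ii}=\sup_f\frac{f(t_i)^2}{\|f\|_n^2+\lambda J(f)}. \tag{A.1}$$

By (2.3) this is at most $Cd$ when $1\le d\le cn$, for a small enough $c$. For $d<1$ use monotonicity in $\lambda$. For $d>cn$ use $A_{ii}\le1$.

We have $M_{ii}\le\|M\|\le C$. For the lower bound, let $\Delta$ be $n^{-m}$ times the divided difference on $m+1$ consecutive mesh points which include $t_i$. Its coefficients have absolute values $\asymp1$. Its Peano kernel representation gives $|\Delta f|^2\le Cn^{1-2m}J(f)$. If $z$ is the $i$th unit vector, then for every $f$,

$$c\le|\Delta z|^2\le C\Big\{\sum_j(f(t_j)-z_j)^2+n^{1-2m}J(f)\Big\}.$$

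By (2.2), $1-A_{ii}\ge c\min(1,\lambda n^{2m})\ge c(1-\mu)$.

(b) Fix a smooth function $\phi$ supported in $[-1,1]$ with $\phi(0)=1$. Put $f(t)=\phi(n(t-t_k)/\ell)$, where $\ell=C_1K^{2m}$ and $C_1\ge1$. The vector of mesh values satisfies $|f|^2\le C\ell$. By (2.2),

$$f^TMf\le\frac{n\lambda J(f)}{1-\mu}\le CK^{2m}\ell^{1-2m}\le C/C_1 .$$

For a large enough constant $C_1$ this gives $|(Mf)_k|\le(M_{kk}\,f^TMf)^{1/2}\le M_{kk}/2$. Since $f(t_k)=1$,

$$\Big|\sum_{i\ne k}M_{ik}f(t_i)\Big|\ge M_{kk}/2\ge c .$$

By the Cauchy–Schwarz inequality, $\sum_{i\ne k}M_{ik}^2\ge c/\ell$. Finally, $N_{ik}=M_{ik}/M_{ii}$ and $M_{ii}\le C$. ∎

**Proof of Lemma 2.3.** The summands are bounded, by Lemma 2.2(a). The proportion of mesh points within $\delta$ of an endpoint is at most $C\delta+1/n$. By compactness it is therefore enough to prove that the expression in braces tends to zero along any sequence with $d\to\infty$, $d/n\to0$ and $t_i\to t\in(0,1)$.

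Substitute $f(t_i+s/d)=\phi(s)$ in (A.1) and use (2.3). This gives

$$\frac{nA_{ii}}d=(1+o(1))\sup_\phi\frac{\phi(0)^2}{\int\{w(t_i+s/d)\phi(s)^2+\phi^{(m)}(s)^2\}\,ds},$$

where the interval of integration expands to the whole line. We claim that the supremum converges to

$$\sup_{\phi\in W_2^{(m)}(\mathbb R)}\frac{\phi(0)^2}{\int\{w(t)\phi^2+(\phi^{(m)})^2\}}=\frac1{2\pi}\int_{-\infty}^\infty\frac{d\xi}{w(t)+\xi^{2m}}=c_0\omega(t),$$

the first equality being a Fourier computation. Compactly supported test functions give the lower limit. For the upper limit, take maximizers with denominator one. They are bounded in $W_2^{(m)}$ of every compact interval, so a subsequence converges locally uniformly and locally weakly. By lower semicontinuity, the limit has denominator at most one in the problem on the line. This proves the claim.

It follows that $s\mapsto nA_{ii}(\lambda e^s)/d$ converges pointwise to $c_0\omega(t)e^{-\alpha s}$. Since $|a_j''|\le a_j$, the second derivatives of these functions are bounded for $|s|\le1$. Hence their first derivatives at $s=0$ converge to $-\alpha c_0\omega(t)$. The identity $A^2=A+A'$ completes the proof. ∎

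**Proof of Lemma 2.4.** Let $A_0$ be the smoothing matrix obtained by minimizing over those $f$ with $f^{(k)}(0)=f^{(k)}(1)$ for $0\le k<m$. By translation invariance $A_0$ is circulant. Its eigenvalues are $1$ and $1/(1+\lambda\gamma_\nu^0)$, where

$$\gamma_\nu^0=\Big\{\sum_{k\in\mathbb Z}[2\pi(\nu+kn)]^{-2m}\Big\}^{-1}\in[c,Cn^{2m}],\qquad 1\le\nu<n;$$

compare Lemma 2.2 of [4]. If the unconstrained spline satisfies the $m$ periodicity conditions, the two splines coincide. So $A-A_0$ has rank at most $m$.

The matrices $B$ and $B'$ are polynomials in $A$ of degree at most three, with scalar coefficients depending on $\lambda$. Indeed,

$$(A^2)'=-2A^2(I-A),\qquad (M^2-I)'=2(1-\mu)^{-2}(I-A)^2(A-\bar aI).$$

Let $B_0$ and $B_1$ be the same two polynomials evaluated at $A_0$. They are circulant, so their diagonals are constant. Both $B-B_0$ and $B'-B_1$ have rank at most $3m$. By Lemma 2.1(b), applied to the eigenvalues of $A$ and of $A_0$,

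$$\|B\|+\|B_0\|\le C,\qquad \|B'\|+\|B_1\|\le C\kappa .$$

For a symmetric matrix, the sum of the absolute diagonal entries is at most the rank times the operator norm. Apply this to $B-B_0$ and $B'-B_1$. ∎

**Proof of Lemma 5.1.** Put $P_s=P(|\varepsilon|>s)$ and $S_s=E[\varepsilon^2;|\varepsilon|\le s]$. Since (1.5) fails, there is a sequence of levels $s\to\infty$ with

$$S_s\le Cs^2P_s. \tag{A.2}$$

Take $n=\lfloor\theta/P_s\rfloor$, with $\theta>0$ a small constant. Consider the event that exactly one $|\varepsilon_i|$ exceeds $s$, and that the corresponding $t_i$ lies in a fixed small neighbourhood of $t$. Its probability has a positive limit.

Given this event and the index $i$, the other errors are independent, each with the law of $\varepsilon$ conditioned on $|\varepsilon|\le s$. By (A.2) and Markov's inequality, $\sum_{j\ne i}\varepsilon_j^2\le C\theta s^2$ with conditional probability at least $3/4$.

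Centering is an orthogonal projection. So in that case the centered error vector is within $((C\theta)^{1/2}+n^{-1/2})|\varepsilon_i|$ of $\varepsilon_i$ times the $i$th unit vector. If $\theta$ and the neighbourhood are small and $n$ is large, then $|T-\omega(t)|\le\delta$ and $n\tau^2\ge\varepsilon_i^2/2$. This proves the first assertion.

For the second, we arrange that the levels satisfy, in addition to (A.2),

$$\big|E[\varepsilon;|\varepsilon|\le s]\big|\le CsP_s. \tag{A.3}$$

For symmetric errors there is nothing to do. Otherwise we may take $1<p<2$, and we use the classical device of Pólya peaks. Let $s_0$ satisfy (A.2). As $r^pP_r\to0$, we can choose $s\ge s_0$ with

$$P_r\le2(s/r)^pP_s\qquad\text{for all }r\ge s_0 .$$

Then $E[|\varepsilon|;|\varepsilon|>s]\le CsP_s$, which gives (A.3) because $E\varepsilon=0$. Moreover

$$S_s\le\int_0^s2rP_r\,dr=S_{s_0}+s_0^2P_{s_0}+\int_{s_0}^s2rP_r\,dr\le Cs^2P_s,$$

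so (A.2) holds at $s$ as well.

With these levels, $\sum_{j\ne i}\varepsilon_j$ has conditional mean $O(\theta s)$ and conditional variance $O(\theta s^2)$. For small $\theta$ its absolute value is at most $s$ with conditional probability at least $3/4$. Both requirements then hold with conditional probability at least $1/2$. When they do, $|n\bar\varepsilon|\le2|\varepsilon_i|$, and so

$$n\bar\varepsilon^2/\tau^2=(n\bar\varepsilon)^2/(n\tau^2)\le8.\qquad∎$$
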